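\documentclass[12pt,a4paper]{article}

\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A sharp bracketing theorem for sequential empirical processes under strong mixing at exponential and stretched exponential rates}
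\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Empirical processes indexed by possibly unbounded functions are studied for $\alpha$-mixing triangular arrays with $\alpha(t)=O(\exp(-ct^b))$, $b>0$. Assume the bracketing condition that Doukhan, Massart and Rio introduced for $\beta$-mixing sequences, and uniform integrability of an envelope in their norm. If $b>1$, the sequential empirical process is then asymptotically equicontinuous. The same holds for $b=1$ if the $L_1$-bracketing entropy is $o(\ep^{-2}/\log(1/\ep))$, and for $b<1$ if it is $o(\ep^{-2b})$. For every $b\le1$, a strictly stationary example shows that $o$ cannot be replaced by $O$. Within this scale of rates, the theorem of Doukhan, Massart and Rio therefore carries over from $\beta$-mixing to $\alpha$-mixing for all classes of functions exactly when $b>1$, and for all classes of sets exactly when $b\ge1/2$. Under geometric mixing and a moment of order greater than two for the envelope, it suffices to insert the weight $\sqrt{\log(1/\ep)}$ into Ossiander's integral, and no weight of smaller order suffices.
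\end{abstract}

\noindent AMS 2010 Classification: Primary 60F17, Secondary 60F05, 60G10\\
Keywords: sequential empirical processes, bracketing entropy, maximal inequalities, $\alpha$-mixing


\section{Introduction}\label{sec:intro}

For i.i.d.~observations, Ossiander \cite{Oss} proved the uniform central limit theorem (CLT) for every class of functions whose $L_2$-bracketing entropy has an integrable square root. Doukhan, Massart \& Rio \cite{DMR95} showed that this remains true for stationary $\beta$-mixing sequences with summable coefficients, once the $L_2$-norm is replaced by a weighted norm determined by the mixing rate. Their proof couples blocks of observations with independent blocks. Such a coupling is in general not available under $\alpha$-mixing, and the known bracketing theorems for $\alpha$-mixing data all ask for more.

Massart \cite{Mas} treated bounded classes under geometric mixing. Andrews \& Pollard \cite{AP} allowed polynomial mixing rates for bounded classes with polynomial bracketing numbers, and Ben Hariz \cite{BH} improved both results. Mohr \cite{Mohr}, whose paper is the starting point of this one, extended the theorem of \cite{AP} to unbounded classes. For stationary data she also obtained the uniform functional central limit theorem (FCLT), that is, the convergence of the sequential process. She points out that her assumptions trade the mixing rate against the growth of the bracketing numbers. Scholze \& Steland \cite{SS} removed stationarity from the sequential result. The closest work to the present one is that of Dedecker, Kroll, Merlev\`ede \& Wendler \cite{DKMW}. For stationary, geometrically $\alpha$-mixing sequences they come within logarithmic factors of the condition of \cite{DMR95}, with one loss in the norm and another in the entropy integral. These results leave open how much of the trade-off is real.

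The aim of this paper is to answer this question for the rates $\alpha(t)=O(\exp(-ct^b))$. Apart from the condition of \cite{DMR95}, only one requirement on the entropy is needed. It concerns $L_1$-brackets, and it is a growth condition rather than an integral test:
\[
\log N_{[~]}(\ep,\cF,\|\cdot\|_1)=
\begin{cases}
o(\ep^{-2b}), & b<1,\\
o(\ep^{-2}/\log(1/\ep)), & b=1.
\end{cases}
\]
For $b>1$ no such requirement appears. The result covers unbounded classes, triangular arrays and the sequential process. For each $b\le 1$, the conclusion can fail when $o$ is replaced by $O$, even for a stationary sequence and a bounded class that satisfies Ossiander's condition in the supremum norm. In particular, the theorem of \cite{DMR95} is false for geometric $\alpha$-mixing, although it is true there under a mild regularity condition on the entropy. Polynomial mixing rates are not treated, so the theorem of \cite{Mohr} is not contained in the present one.

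The main new tool is a maximal inequality for finite classes, Lemma \ref{lem:max}. Under $\alpha$-mixing, the large values of a single function can cluster in time with a probability that is too high for a union bound over a fine system of brackets. But a dense cluster for a fine bracket is also a dense cluster for every coarser bracket that contains it. The clusters of each density can therefore be counted with the entropy of the coarsest brackets that still detect them. What is left is handled by the Cantor-type blocking and truncation of Merlev\`ede, Peligrad \& Rio \cite{MPR09,MPR11}. Their iteration over the gaps is replaced here by an average over translates, in the spirit of the fractional covers of Janson \cite{Jan}. The chaining uses the adaptive truncation of \cite{Oss,DMR95}. The special role of rates faster than geometric is known from the large deviation theory of Bryc \& Dembo \cite{BD}.

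Section \ref{sec:main} gives the definitions and the results. Two applications follow in Section \ref{sec:appl}, and Section \ref{sec:proofs} contains the proofs.


\section{A uniform CLT and FCLT}\label{sec:main}

The central result is Theorem \ref{thm:main}. The limit theorem is Corollary \ref{cor:fclt}, and the counterexamples are stated in Theorem \ref{thm:sharp}.

\subsection{Definitions and notations}

Weak convergence, asymptotic tightness and the outer expectation $E^*$ are understood as in \cite{vdVW}. Let $\{X_{n,t}:1\le t\le n,\ n\in\N\}$ take values in a measurable space $\cX$. A sequence $(X_t)$ is identified with the array $X_{n,t}=X_t$. Let $\cF$ be a class of measurable functions $\cX\to\R$.

\begin{definition}[Empirical process]
The sequential empirical process is
\[
G_n(s,f):=\frac1{\sqrt n}\sum_{t=1}^{\lfloor ns\rfloor}\big(f(X_{n,t})-Ef(X_{n,t})\big),\qquad s\in[0,1],\ f\in\cF .
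\]
\end{definition}

\begin{definition}[Strong mixing]
For $t\ge1$, $\alpha(t)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $n$ and $k$, all $A\in\sigma(X_{n,i}:i\le k)$ and all $B\in\sigma(X_{n,i}:i\ge k+t)$.
\end{definition}

Fix $b>0$. For $0<u\le1$ and $x\ge1$ put
\[
\ell(u):=\Big(\log\frac eu\Big)^{1/b},\qquad
\Lambda(x):=\begin{cases}x^b,&b<1,\\ x/\log(ex),&b=1,\\ x,&b>1.\end{cases}
\]

\begin{definition}[Norms]
For a real random variable $Y$ let $Q_Y(u):=\inf\{y\ge0:P(|Y|>y)\le u\}$ and
\[
\|Y\|_{2,b}^2:=\int_0^1\ell(u)\,Q_Y(u)^2\,du .
\]
For a function $f$ on $\cX$ let $\|f\|_{2,b}:=\sup_{n,t}\|f(X_{n,t})\|_{2,b}$ and $\|f\|_p:=\sup_{n,t}(E|f(X_{n,t})|^p)^{1/p}$. The supremum norm is $\|f\|_\infty$.
\end{definition}

Up to constants, $\|\cdot\|_{2,b}$ is the norm of \cite{DMR95} for the rate $\exp(-ct^b)$. It satisfies $\|f\|_1\le\|f\|_2\le\|f\|_{2,b}\le C_{p,b}\|f\|_p$ for $2<p\le\infty$.

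\begin{definition}[Bracketing entropy]
For measurable $l\le u$, the bracket $[l,u]$ is the set of all $f$ with $l\le f\le u$, and its size is $\|u-l\|$. The least number of brackets of size at most $\ep$ that cover $\cF$ is $N_{[~]}(\ep,\cF,\|\cdot\|)$. Its logarithm is denoted by $\cH(\ep,\|\cdot\|)$.
\end{definition}

\subsection{Main results}

\begin{theorem}[Equicontinuity]\label{thm:main}
Let $b>0$ and assume the following.
\begin{enumerate}
\item[\textbf{(A1)}] There are $A,c>0$ with $\alpha(t)\le A\exp(-ct^b)$ for all $t\ge1$.
\item[\textbf{(A2)}] The class $\cF$ has a measurable envelope $F$ with $\|F\one\{F>y\}\|_{2,b}\to0$ as $y\to\infty$, and
\[
\int_0^1\sqrt{\cH(\ep,\|\cdot\|_{2,b})}\,d\ep<\infty .
\]
\item[\textbf{(A3)}] $\cH(\ep,\|\cdot\|_1)=o\big(\Lambda(\ep^{-2})\big)$ as $\ep\searrow0$.
\end{enumerate}
Then
\[
\lim_{\delta\searrow0}\limsup_{n\to\infty}E^*\Big[\sup_{|s-s'|+\|f-f'\|_{2,b}<\delta}|G_n(s,f)-G_n(s',f')|\Big]=0 .
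\]
\end{theorem}

For identically distributed observations, the envelope condition just means $\|F\|_{2,b}<\infty$. In that case \textbf{(A2)} is the assumption under which \cite{DMR95} treat stationary sequences with $\beta$-mixing coefficients $O(\exp(-ct^b))$.

\begin{corollary}[Uniform FCLT]\label{cor:fclt}
Under \textbf{(A1)}--\textbf{(A3)}, $G_n$ is asymptotically tight in $l^\infty([0,1]\times\cF)$, and it converges weakly if its finite-dimensional distributions do. For a strictly stationary sequence $(X_t)_{t\in\Z}$, it converges weakly to a tight centered Gaussian process $G$ with
\[
\Cov\big(G(s,f),G(s',f')\big)=(s\wedge s')\sum_{t\in\Z}\Cov\big(f(X_0),f'(X_t)\big).
\]
\end{corollary}

The growth rate in \textbf{(A3)} is exact.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $0<b\le1$.
\begin{enumerate}
\item[(i)] There are a strictly stationary sequence satisfying \textbf{(A1)} and a countable class $\cF$ of functions with values in $[0,1]$ such that
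\[
\int_0^1\sqrt{\cH(\ep,\|\cdot\|_\infty)}\,d\ep<\infty,\qquad
\cH(\ep,\|\cdot\|_\infty)=O\big(\Lambda(\ep^{-2})\big),
\]
but $G_n(1,\cdot)$ is not asymptotically tight in $l^\infty(\cF)$.
\item[(ii)] Let $b=1$, and let $w\ge0$ be measurable with $w(\ep)=o(\sqrt{\log(1/\ep)})$ as $\ep\searrow0$. Then the example in (i) can be chosen with $\int_0^1w(\ep)\sqrt{\cH(\ep,\|\cdot\|_\infty)}\,d\ep<\infty$.
\item[(iii)] If $b<1/2$, there are a strictly stationary sequence and a countable class of indicator functions that satisfy \textbf{(A1)} and \textbf{(A2)}, and for which $G_n(1,\cdot)$ is not asymptotically tight.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:dmr}
Conditions \textbf{(A1)} and \textbf{(A2)} alone imply the conclusion of Theorem \ref{thm:main}
\begin{enumerate}
\item[(i)] for all classes of functions if and only if $b>1$;
\item[(ii)] for all classes of indicator functions if and only if $b\ge1/2$;
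\item[(iii)] for $b=1$, provided that $\cH(\ep,\|\cdot\|_{2,1})\le\varphi(\ep)$ for some $\varphi$ such that $\int_0^1\sqrt{\varphi}<\infty$ and $\ep^2\varphi(\ep)$ is nondecreasing near zero.
\end{enumerate}
Statements (i) and (ii) remain true if only strictly stationary sequences are admitted.
\end{corollary}

\begin{remark}
For $b=1$ and stationary data, Theorem 1 of \cite{DKMW} assumes that $\sqrt{H(1+\log^2H)}$ is integrable at zero. There $H$ is the bracketing entropy for the norm with weight $1+\log^2u$ in place of $\log(e/u)$. This implies \textbf{(A2)} and \textbf{(A3)}, so that theorem and its sequential version follow from Corollary \ref{cor:fclt}.
\end{remark}


\section{Applications}\label{sec:appl}

\subsection{Ossiander's integral under geometric mixing}

Let \textbf{(A1)} hold with $b=1$, and let $\|F\|_p<\infty$ for some $p>2$. Then Theorem \ref{thm:main} and Corollary \ref{cor:fclt} apply as soon as
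\begin{equation}\label{eq:weight}
\int_0^1\sqrt{\log(e/\ep)}\,\sqrt{\cH(\ep,\|\cdot\|_2)}\,d\ep<\infty .
\end{equation}
Corollary 1 of \cite{DKMW} has the weight $1+\log^2\ep$ in this integral. By Theorem \ref{thm:sharp}(ii), the weight in \eqref{eq:weight} cannot be replaced by one of smaller order, even for bounded classes and stationary data.

To verify the assumptions, let $|g|\le2F$ and $\|g\|_2\le\ep\le1$. For $0<v\le1$,
\[
\|g\|_{2,1}^2\le\ell(v)\ep^2+4\|F\|_p^2\int_0^v\ell(u)u^{-2/p}\,du .
\]
Taking for $v$ a large power of $\ep$ gives $\|g\|_{2,1}\le C\ep\sqrt{\log(e/\ep)}$. The integral in \textbf{(A2)} is therefore finite by substitution. The envelope condition holds because $\|F\one\{F>y\}\|_{p'}\to0$ for $2<p'<p$. Finally, the integrand in \eqref{eq:weight} is nonincreasing and hence $o(1/\ep)$, which gives \textbf{(A3)}.

\subsection{Changepoint detection with marked empirical processes}

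Let $(Y_t,X_t)\in\R\times\R^d$ be strictly stationary and satisfy \textbf{(A1)}, and let $\cA$ be a class of Borel sets in $\R^d$. Consider the CUSUM process
\[
\beta_n(s,B):=\frac1{\sqrt n}\Big(\sum_{t=1}^{\lfloor ns\rfloor}Y_t\one_B(X_t)-\frac{\lfloor ns\rfloor}{n}\sum_{t=1}^nY_t\one_B(X_t)\Big),\qquad B\in\cA .
\]
For lower left orthants, this is the statistic of Section 3.2 in \cite{Mohr}. Assume that
\[
\nu(B):=E\big[(1+Y_0^2)\log^{1/b}(e+|Y_0|)\,\one_B(X_0)\big]
\]
is a finite measure. Assume also that the $L_1(\nu)$-bracketing entropy of $\cA$ is $O(\ep^{-r})$ for some $r<\min(1,2b)$. Then $\beta_n$ converges weakly to a Gaussian process.

Indeed, let $\nu(B)\le v\le1$ and $Q=Q_{Y_0\one_B(X_0)}$. Then $E|Y_0|\one_B(X_0)\le v$. In $\int\ell Q^2$, the range $u\ge v^4$ contributes at most $Cv\ell(v)$. The part of the range $u<v^4$ where $Q(u)\le u^{-1/4}$ contributes at most $Cv$. So does the rest, because $\ell(u)\le C\log^{1/b}(e+Q(u))$ there. The same splitting shows that $\|Y_0\|_{2,b}<\infty$. Hence the functions $(y,x)\mapsto y\one_B(x)$, $B\in\cA$, satisfy \textbf{(A2)} and \textbf{(A3)}. Corollary \ref{cor:fclt} and the continuous mapping theorem give the claim.

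Orthants have polynomial bracketing numbers for every finite measure. Under geometric mixing, their sequential marked process thus converges in every dimension if $E[Y_0^2\log(e+|Y_0|)]<\infty$. This is the moment condition of the one-dimensional CLT in \cite{DMR94}. Theorem 3.1(ii) of Mohr \& Neumeyer \cite{MN} assumes moments of order greater than $2(d+1)$ for the marks.


\section{Proofs of main results}\label{sec:proofs}

Up to the end of the proof of Theorem \ref{thm:main}, \textbf{(A1)} is in force and $X_1,\dots,X_n$ denotes the $n$th row of the array. The letter $C$ stands for constants that depend only on $A$, $c$ and $b$. For $h\ge1$ let
\[
M(h):=\begin{cases}h^{1/b},&b<1,\\ h\log(eh),&b=1,\\ h,&b>1.\end{cases}
\]
Then $M(1)=1$ and $\Lambda(M(h))\le h$. With $\omega:=\max(2,1/b)$,
\begin{equation}\label{eq:M}
xM(h)\le M(xh)\le x^\omega M(h),\qquad x,h\ge1 .
\end{equation}
Put $\gamma(y):=\lceil C_0y^{1/b}\rceil$, where $C_0\ge1$ is so large that $\alpha(\gamma(y))\le e^{-y}$ for all $y\ge1$.

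Two covariance inequalities are needed. Let $U\in[0,u]$ be a function of $X_1,\dots,X_k$ and $U'\in[0,u']$ a function of $X_{k+t},\dots,X_n$. Integration over their level sets gives
\begin{equation}\label{eq:cov}
E[UU']\le E[U]\,E[U']+\alpha(t)uu' .
\end{equation}
Next, let $Y_t$ be a function of $X_t$, let $I$ be an interval, and put $\alpha^{-1}(u):=1+\#\{t\ge1:2\alpha(t)>u\}$. By Rio's inequality \cite[Corollary 1.1]{Rio},
\begin{equation}\label{eq:rio}
\Var\Big(\sum_{t\in I}Y_t\Big)\le4\sum_{t\in I}\int_0^1\alpha^{-1}(u)Q_{Y_t}(u)^2\,du\le C\sum_{t\in I}\|Y_t\|_{2,b}^2 .
\end{equation}

The first lemma concerns sums whose terms are spread evenly over time, up to an error measured in the $l^1$-norm.

\begin{lemma}\label{lem:tree}
Let $L\ge1$, $\sigma>0$, and let $r\ge L^{1/b}$ be an integer. Cut $\{1,\dots,n\}$ into $N=\lceil n/r\rceil$ consecutive blocks of length $r$, the last one possibly shorter. For $g$ in a finite set $\cG$, let $Z_i(g)$ be a bounded measurable function of the observations in the $i$th block. Let $h\ge1$ satisfy
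\[
h\ge\log|\cG|+Ne^{-L}+\max_{g\in\cG}\sum_{i=1}^N\log^+Ee^{Z_i(g)} .
\]
Call $z\in\R^N$ regular if $\sum_{i\in I}|z_i|\le L+\sigma r|I|$ for every interval $I\subset\{1,\dots,N\}$. Let $D(g)$ be the $l^1$-distance of $(Z_i(g))_{i\le N}$ from the set of regular vectors. Then
\[
E\max_{g\in\cG}\sum_{i=1}^NZ_i(g)\le C\Big(h+\sigma M(h)+E\max_{g\in\cG}D(g)\Big).
\]
\end{lemma}

\begin{proof}
\textit{Step 1: A Cantor set of positive density.} For $j\ge0$ let
\[
y_j:=L+h\min\Big(1,\frac{2^jr}{M(h)}\Big),\qquad d_j:=\lceil\gamma(3y_j)/r\rceil .
\]
Define $w_0:=1$, $w_{j+1}:=2w_j+d_j$, and sets of integers
\[
K_0:=\{0\},\qquad K_{j+1}:=K_j\cup(K_j+w_j+d_j).
\]
Then $K_j$ consists of $2^j$ points of $[0,w_j)$. It is claimed that
\begin{equation}\label{eq:dens}
w_j\le W2^j\quad\text{for all }j,
\end{equation}
where $W$ depends only on $A,c,b$. Since $w_j2^{-j}\le1+\sum_id_i2^{-i}$ and $r\ge L^{1/b}$, it is enough to bound
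\[
\sum_{x\in\{r,2r,4r,\dots\}}\frac1x\Big(h\min\Big(1,\frac x{M(h)}\Big)\Big)^{1/b}.
\]
The terms with $x>M(h)$ add up to at most $2h^{1/b}/M(h)\le2$. A term with $x\le M(h)$ equals $(x/M(h))^{1/b-1}$ if $b<1$, and $x^{1/b-1}$ if $b>1$. In both cases these terms form a bounded geometric sum. If $b=1$, there are at most $C\log(eh)$ such terms, each equal to $1/\log(eh)$. This proves \eqref{eq:dens}.

\textit{Step 2: The sum over a Cantor set.} Put $\lambda:=\min\{1,h/(W\sigma M(h))\}$, and $Z_i:=0$ for $i\notin\{1,\dots,N\}$. Let $K$ be a translate of one of the sets $K_j$. It is the root of a binary tree whose nodes of level $j$ are translates of $K_j$. For each $g$ define, from the leaves upwards,
\[
\tilde T_J:=\begin{cases}\lambda Z_i,&J=\{i\},\\ T_{J'}+T_{J''},&J\text{ has children }J',J'',\end{cases}
\qquad T_J:=\min(\tilde T_J,y_j),
\]
where $j$ is the level of $J$.

Call a node branching if both children meet $\{1,\dots,N\}$. There are fewer than $N$ such nodes. If the children of a branching node $J$ have level $j$, their observations are more than $\gamma(3y_j)$ apart. So \eqref{eq:cov} gives
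\[
Ee^{\tilde T_J}\le Ee^{T_{J'}}\,Ee^{T_{J''}}+e^{-3y_j}e^{2y_j}\le Ee^{\tilde T_{J'}}\,Ee^{\tilde T_{J''}}+e^{-L}.
\]
At any other inner node, one of the two summands is zero. Moreover $Ee^{\lambda Z_i}\le\max(1,Ee^{Z_i})$ by Jensen's inequality. By induction, $Ee^{\tilde T_J}\le(1+e^{-L})^N\prod_i\max(1,Ee^{Z_i})$, and hence
\begin{equation}\label{eq:lap}
\sum_{g\in\cG}Ee^{\tilde T_J(g)}\le e^h\quad\text{for every node }J .
\end{equation}
In particular, $E\max_gT_K(g)\le h$.

The difference $\lambda\sum_{i\in K}Z_i-T_K$ is the sum of the losses $(\tilde T_J-y_j)^+$ over all nodes. Call a node of level $j$ low if $2^jr\le M(h)$, and high otherwise.

At a high node, $y_j=L+h$. By \eqref{eq:lap} and $x^+\le e^x$, the maximum over $g$ of its loss has expectation at most $e^{-L}$. As $y_j$ is positive and nondecreasing, losses occur only at branching nodes and at leaves in $\{1,\dots,N\}$. The high nodes thus contribute at most $2Ne^{-L}\le2h$ in expectation.

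If $J$ is a maximal low node, the total loss in its subtree is $\lambda\sum_{i\in J}Z_i-T_J$. As a function of $(Z_i)_{i\in J}$, this is Lipschitz with constant $2\lambda$ for the $l^1$-norm. It vanishes at every regular vector $z$, because on each low node $J'$ of level $j$,
\[
\lambda\sum_{i\in J'}|z_i|\le L+\lambda\sigma rW2^j\le y_j
\]
by \eqref{eq:dens}. The maximal low nodes are disjoint, so the low nodes contribute at most $2\lambda D(g)$. Altogether,
\begin{equation}\label{eq:cantor}
E\max_g\sum_{i\in K}Z_i(g)\le\frac{3h}\lambda+2E\max_gD(g)\le3h+3W\sigma M(h)+2E\max_gD(g).
\end{equation}

\textit{Step 3: Averaging.} Choose $j$ with $2^j\ge N$, and put $p:=w_j+d_j\le2W2^j$. Every integer lies in exactly $2^j$ of the sets $K_j+s+p\Z$, $s=1,\dots,p$. Therefore
\[
\sum_{i=1}^NZ_i=2^{-j}\sum_{s=1}^p\ \sum_{i\in K_j+s+p\Z}Z_i .
\]
Since $N\le p$, each of these sets agrees on $\{1,\dots,N\}$ with a translate of $K_{j+1}$. The assertion follows from \eqref{eq:cantor}.
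\end{proof}

The next lemma is the key inequality. Its first two terms are the ones that coupling gives under $\beta$-mixing. The third term involves neither $n$ nor the bound $a$ on the functions.

\begin{lemma}\label{lem:max}
Let $a,V,\kappa>0$, and let $H\ge1$ with $M(H)\le n$. Let $\cG$ be a set of at most $e^H$ vectors $g=(g_1,\dots,g_n)$ of measurable functions with
\[
|g_t|\le a,\qquad\sum_{t=1}^n\|g_t(X_t)\|_{2,b}^2\le V .
\]
Suppose that for every $h\in[1,H]$ there is a set $\cB_h$ of at most $e^h$ measurable functions $\psi\ge0$ with
\[
\max_tE\psi(X_t)\le\kappa M(h)^{-1/2},
\]
such that each $g\in\cG$ satisfies $\max_t|g_t|\le\psi$ for some $\psi\in\cB_h$. Then the sums $S_m(g):=\sum_{t\le m}(g_t(X_t)-Eg_t(X_t))$ satisfy
\begin{equation}\label{eq:max}
E\max_{m\le n}\max_{g\in\cG}|S_m(g)|\le C\Big(\sqrt{VH}+aH\ell(H/n)+\kappa\sqrt{M(H)}\Big).
\end{equation}
\end{lemma}

\begin{proof}
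Put
\[
L:=\log(en/H)\ge1,\qquad q:=\gamma(13L),\qquad B:=aq+\sqrt{V/H}+\kappa\sqrt{M(H)}/H .
\]
The right side of \eqref{eq:max} is of order $BH$. Steps 1 to 3 show that
\begin{equation}\label{eq:end}
E\max_{g\in\cG}|S_n(g)|\le CBH,
\end{equation}
and they only use $|\cG|\le e^{2H}$ in place of $|\cG|\le e^H$.

\textit{Step 1: Reduction to heavy blocks.} Let $R$ be the smallest of the numbers $q,2q,4q,\dots$ that is at least $LM(H)/H$. For $r\in\{q,2q,\dots,R\}$, the intervals $\{(i-1)r+1,\dots,ir\}$ are called $r$-blocks. Terms with $t>n$ are read as zero. The mass of a block $I$ is $m_g(I):=\sum_{t\in I}|g_t(X_t)|$, and $I$ is called heavy for $g$ if $m_g(I)>20BL$. Let $\Theta(g)$ be the total number of heavy blocks of all these lengths.

No $q$-block is heavy. If $I$ is heavy with halves $I'$ and $I''$, then
\[
m_g(I)-20BL\le(m_g(I')-20BL)^++(m_g(I'')-20BL)^++20BL .
\]
By induction on the length,
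\begin{equation}\label{eq:excess}
\sum_{R\text{-blocks }I}(m_g(I)-20BL)^+\le20BL\,\Theta(g).
\end{equation}
Every $R$-block satisfies $Em_g(I)\le2BL$. For $R=q$ this follows from $aq\le B$. Otherwise $R<2LM(H)/H$, so that
\begin{equation}\label{eq:R}
R\kappa M(H)^{-1/2}\le2BL,
\end{equation}
and domination by an element of $\cB_H$ gives the bound.

Let $Z_i(g)$ be the sum of $(g_t(X_t)-Eg_t(X_t))/(44B)$ over the $i$th $q$-block. Define $z_i$ in the same way, except that on each heavy $R$-block $I$ the terms $g_t(X_t)$ are multiplied by $20BL/m_g(I)$. The expectations are left unchanged. On each $R$-block, the $|z_i|$ add up to at most $22BL/(44B)=L/2$. A time interval of length $x$ meets at most $2+x/R$ of the $R$-blocks. Hence $z$ is regular in the sense of Lemma \ref{lem:tree}, with $r=q$ and $\sigma=L/R\le H/M(H)$. By \eqref{eq:excess}, $D(g)\le L\Theta(g)$.

The $Z_i$ are centered and bounded by one, so \eqref{eq:rio} gives
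\[
\sum_i\log^+Ee^{\pm Z_i}\le\sum_iEZ_i^2\le CV/B^2\le CH .
\]
Also $ne^{-L}\le H$. Apply Lemma \ref{lem:tree} to $\cG\cup(-\cG)$ with $h=CH$. In view of \eqref{eq:M},
\[
E\max_g|S_n(g)|\le CB\big(H+L\,E\max_g\Theta(g)\big).
\]
It remains to prove that
\begin{equation}\label{eq:count}
L\,E\max_g\Theta(g)\le CH .
\end{equation}

\textit{Step 2: Heavy blocks are rare for coarse dominating functions.} An $r$-block can be heavy only if $ar>20BL$, and then $r>qL$. Fix such a length $r=2^{-i}R$. Then $R>q$, so \eqref{eq:R} holds, and
\begin{equation}\label{eq:scales}
2^i\le2M(H)/H,\qquad r\le2Ln/H\le e^{2L}.
\end{equation}
Define $h_i\in[1,H]$ by $M(h_i)=\max(1,4^{-i}M(H))$. For $\psi\in\cB_{h_i}$ and an $r$-block $I$, let $m_\psi(I):=\sum_{t\in I}\min(\psi(X_t),a)$. If $\psi$ dominates $g$, then $m_g(I)\le m_\psi(I)$. By \eqref{eq:R},
\[
Em_\psi(I)\le r\kappa2^iM(H)^{-1/2}\le2BL .
\]
It is claimed that
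\begin{equation}\label{eq:rare}
P\big(m_\psi(I)>20BL\big)\le e^{-4L}.
\end{equation}
Split $I$ into $q$-blocks. Let $U_1,U_2,\dots\in[0,1]$ be the contributions of the odd-numbered ones to $m_\psi(I)/B$, and let $T_k:=\min(U_1+\dots+U_k,10L)$. By \eqref{eq:cov},
\[
Ee^{T_k}\le Ee^{T_{k-1}+U_k}\le Ee^{T_{k-1}}\exp(2EU_k)+e^{-13L}e^{10L+1}.
\]
There are at most $r$ steps, so $Ee^{T_k}\le e^{4L}(1+re^{1-3L})\le2e^{4L}$ by \eqref{eq:scales}. Thus $P(\sum_kU_k\ge10L)\le2e^{-6L}$. The same holds for the even-numbered blocks, and \eqref{eq:rare} follows because $4e^{-6L}\le e^{-4L}$.

\textit{Step 3: Counting the heavy blocks.} Apply Lemma \ref{lem:tree} to the index set $\cB_{h_i}$ and the variables $L\one\{m_\psi(I)>20BL\}$, where $I$ runs through the $r$-blocks. Take $3L$ in place of $L$, which is allowed since $r>q\ge(3L)^{1/b}$. Take $\sigma=L/r$, so that $D=0$.

By \eqref{eq:rare}, any $h\ge h_i+2\lceil n/r\rceil e^{-3L}$ is admissible. One may therefore take $h=2h_i+x$ with $x:=He^{-2L}/r$. If $x\ge1$, then $M(x)\le xM(H)/H\le xe^L$ by \eqref{eq:M}. In any case $M(h)\le C(M(h_i)+xe^L)$. Since $L\le r$, the number $\Theta_i(g)$ of heavy $r$-blocks satisfies
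\[
L\,E\max_g\Theta_i(g)\le C\Big(h_i+\frac LrM(h_i)+\frac Hr\Big).
\]
By \eqref{eq:M}, $h_i\le1+4^{-i/\omega}H$. Moreover $L/r\le\min(1,2^iH/M(H))$, which gives $(L/r)M(h_i)\le1+2^{-i}H$. By \eqref{eq:scales} and \eqref{eq:M}, at most $CH$ values of $i$ occur. Summing over them proves \eqref{eq:count}, and hence \eqref{eq:end}.

\textit{Step 4: The maximum over $m$.} Replacing some of the $g_t$ by zero preserves all the assumptions. If $H\ge\log n$, apply \eqref{eq:end} to the at most $e^{2H}$ vectors $(g_t\one\{t\le m\})_t$, and the proof is complete.

If $H<\log n$, an Ottaviani argument is used, as in \cite{Buc,DKMW}. Put $q':=\gamma(3\log n)\le C\ell(H/n)$. Write $\|\cdot\|$ for the maximum modulus over $\cG$, and $\mu$ for the right side of \eqref{eq:end}. The event $E_m:=\{\|S_n-S_{(m+q')\wedge n}\|\le2\mu\}$ has probability at least $1/2$. For $x\ge0$, let $\tau$ be the first $m$ with $\|S_m\|>x+2\mu+2aq'$. On $\{\tau=m\}\cap E_m$ one has $\|S_n\|>x$. Since $\alpha(q')\le n^{-3}$, summation over $m$ gives
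\[
P(\tau\le n)\le2P(\|S_n\|>x)+2n^{-2}.
\]
Integration over $0\le x\le2an$ yields $E\max_m\|S_m\|\le4\mu+2aq'+4a/n$. This proves \eqref{eq:max}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For a function $g$, write $S_m(g)$ for $S_m((g,\dots,g))$, and let $S^*(g):=\max_{m\le n}|S_m(g)|$. Note that $\|F\|_{2,b}<\infty$.

\textit{Step 1: Nested brackets.} For $k\ge0$, cover $\cF$ by at most $\exp(2^{k-2})$ brackets of $\|\cdot\|_{2,b}$-size at most $\delta_k$. Cover it also by at most $\exp(2^{k-2})$ brackets of $\|\cdot\|_1$-size at most $\ep_k$. The single bracket $[-F,F]$ is always available. By \textbf{(A2)}, \textbf{(A3)} and $\Lambda(M(h))\le h$, the numbers $\delta_k,\ep_k>0$ can be chosen with
\begin{equation}\label{eq:radii}
\sum_k2^{k/2}\delta_k<\infty,\qquad\ep_k\sqrt{M(2^k)}\to0 .
\end{equation}
Assign each $f\in\cF$ to one bracket of each cover. The assignments with indices $0,\dots,k$ define a partition $\cP_k$ of $\cF$ with $\log|\cP_k|\le2^k$. Write the intersection of $[-F,F]$ with the brackets assigned to $f$ up to index $k$ as $[\pi_kf,\pi_kf+\Delta_kf]$. It depends only on the cell of $f$ in $\cP_k$, and it shrinks as $k$ grows. Also $\|\Delta_kf\|_{2,b}\le\delta_k$ and $\|\Delta_kf\|_1\le\ep_k$.

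\textit{Step 2: Truncation levels.} For $2^k\le n$ let
\[
q_k:=\ell(2^k/n),\qquad a_k:=\frac{\delta_k\sqrt n}{2^{k/2}q_k}.
\]
If $Y\ge0$ and $\|Y\|_{2,b}\le\delta_k$, then $P(Y>a_k)\le v:=\min(1,q_k^22^k/n)$. Since $v\le C(2^k/n)^{1/2}$, one has $q_k\le C\ell(v)$. Therefore
\begin{equation}\label{eq:trunc}
nE[Y\one\{Y>a_k\}]\le\frac n{a_k}\int_0^vQ_Y^2\le\frac{n\|Y\|_{2,b}^2}{a_k\ell(v)}\le C\sqrt n\,2^{k/2}\frac{\|Y\|_{2,b}^2}{\delta_k}.
\end{equation}
Fix $k_0$, and let $F_n:=2F\one\{2F>a_{k_0}\}$. As $n\to\infty$, $a_{k_0}\to\infty$ and so $\|F_n\|_{2,b}\to0$. By \eqref{eq:trunc}, $n\|F_n\|_1=o(\sqrt n)$. Consequently
\begin{equation}\label{eq:env}
E^*\sup_{|g|\le F_n}S^*(g)\le2n\|F_n\|_1=o(\sqrt n).
\end{equation}

\textit{Step 3: Chaining.} Fix $\theta\in(0,1)$, and let $k_1$ be the largest $k$ with $M(2^k)\le\theta^2n$. For large $n$, $k_1>k_0$. For $f\in\cF$ and $x\in\cX$, let $\tau$ be the first $k\in[k_0,k_1)$ with $\Delta_kf(x)>a_k$, and let $\tau=k_1$ if there is none. Then
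\begin{equation}\label{eq:chain}
f-\pi_{k_0}f=\sum_{k=k_0+1}^{k_1}(\pi_kf-\pi_{k-1}f)\one\{\tau\ge k\}+\sum_{k=k_0}^{k_1}(f-\pi_kf)\one\{\tau=k\}.
\end{equation}
The term with $\tau=k_0$ is covered by \eqref{eq:env}. If $0\le g\le g'$, then $S^*(g)\le S^*(g')+n\|g'\|_1$. Use this for the other terms of the second sum, with $g'=\Delta_kf\,\one\{\tau=k\}$. For $k<k_1$, \eqref{eq:trunc} gives $n\|g'\|_1\le C\sqrt n\,2^{k/2}\delta_k$. For $k=k_1$, \eqref{eq:radii} and \eqref{eq:M} give $n\|g'\|_1\le n\ep_{k_1}=o(\sqrt n)$.

For $k_0<k\le k_1$ it remains to treat the two classes
\[
\{(\pi_kf-\pi_{k-1}f)\one\{\tau\ge k\}:f\in\cF\},\qquad\{\Delta_kf\,\one\{\tau=k\}:f\in\cF\}.
\]
Each has at most $\exp(2^k)$ elements, and the element belonging to $f$ lies between $0$ and $\min(\Delta_{k-1}f,a_{k-1})$. So Lemma \ref{lem:max} applies with $H=2^k$, $a=a_{k-1}$, $V=n\delta_{k-1}^2$ and
\[
\cB_h=\{\Delta_jf:f\in\cF\},\qquad j=\min(\lfloor\log_2h\rfloor,k-1).
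\]
Since $h\le2^{j+1}$, one can take $\kappa=2^{\omega/2}\sup_j\ep_j\sqrt{M(2^j)}<\infty$. The resulting bound is
\[
C\Big(\sqrt n\,2^{k/2}\delta_{k-1}+\kappa\sqrt{M(2^k)}\Big).
\]
By \eqref{eq:M}, $\sum_{k\le k_1}\sqrt{M(2^k)}\le C\theta\sqrt n$. Insert these estimates into \eqref{eq:chain}, and let first $n\to\infty$ and then $\theta\to0$. This gives
\begin{equation}\label{eq:approx}
\limsup_{n\to\infty}E^*\sup_{s,f}|G_n(s,f)-G_n(s,\pi_{k_0}f)|\le C\sum_{k\ge k_0}2^{k/2}\delta_k .
\end{equation}

\textit{Step 4: The time parameter.} Let $p:=4^{k_0}$ and $I_i:=\{t:\lfloor n(i-1)/p\rfloor<t\le\lfloor ni/p\rfloor\}$ for $i=1,\dots,p$. Apply Lemma \ref{lem:max} to the vectors
\[
g_t=\one\{t\in I_i\}\,\one\{2F\le a_{k_0}\}\,\pi_{k_0}f,\qquad i\le p,\ f\in\cF .
\]
The parameters are $H=2^{k_0+1}$, $a=a_{k_0}$, $V=(n/p+1)\|F\|_{2,b}^2$ and $\cB_h=\{F\}$, and $\kappa=\|F\|_1\sqrt{M(H)}$ does not depend on $n$. Together with \eqref{eq:env}, this shows that
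\[
\limsup_{n\to\infty}E\sup_{s,f}\big|G_n(s,\pi_{k_0}f)-G_n(\lfloor ps\rfloor/p,\pi_{k_0}f)\big|\le C\big(2^{-k_0/2}\|F\|_{2,b}+2^{k_0/2}\delta_{k_0}\big).
\]
Let $\eta>0$, and take $k_0$ large. By the last display and \eqref{eq:approx}, there is a finite partition of $[0,1]\times\cF$ such that the largest oscillation $O_n$ of $G_n$ over a cell satisfies $\limsup_nE^*O_n\le\eta$.

The proof ends as in \cite{AP,Mohr}. For each pair of cells that contain points at distance less than $\delta$, fix one such pair of points. The supremum in the theorem is at most $2O_n$ plus the sum of the absolute increments of $G_n$ over these pairs. The number of pairs is bounded independently of $\delta$ and $n$. By \eqref{eq:rio}, each absolute increment has expectation at most $C(\delta+(\delta+1/n)^{1/2}\|F\|_{2,b})$. Now let $n\to\infty$, $\delta\to0$ and $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fclt}]
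The index set is totally bounded by \textbf{(A2)}, and each $G_n(s,f)$ has bounded variance by \eqref{eq:rio}. The first assertion thus follows from Theorem \ref{thm:main} and Theorems 1.5.4 and 1.5.7 of \cite{vdVW}.

In the stationary case, every linear combination $g$ of elements of $\cF$ satisfies $\int\alpha^{-1}Q_{g(X_0)}^2<\infty$. By \cite{DMR94}, its covariance series converges absolutely, and $G_n(1,g)$ is asymptotically centered normal with the sum of that series as variance. Increments of $G_n$ over disjoint time intervals are asymptotically independent. Indeed, deleting $\lfloor\sqrt n\rfloor$ summands at the end of each has a negligible effect by \eqref{eq:rio}, and $\alpha(\lfloor\sqrt n\rfloor)\to0$. The Cram\'er--Wold device gives the finite-dimensional limits.
\end{proof}

The counterexamples use the maximal correlation $\rho(\cA,\cB)$ of two $\sigma$-algebras. It is the supremum of the correlations between square integrable variables measurable with respect to $\cA$ and $\cB$. If the $\sigma$-algebras $\cA_k\vee\cB_k$, $k\in\N$, are independent, then by the theorem of Cs\'aki and Fischer (see \cite[Theorem 5.1]{Bra})
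\begin{equation}\label{eq:CF}
\rho\Big(\bigvee_k\cA_k,\bigvee_k\cB_k\Big)=\sup_k\rho(\cA_k,\cB_k).
\end{equation}
For a finite or infinite sequence, $\rho(t)$ denotes the supremum over $k$ of the maximal correlation between the coordinates $i\le k$ and the coordinates $i\ge k+t$. One has $\alpha(t)\le\rho(t)$.

\begin{lemma}\label{lem:run}
Let $0<b\le1$. There are constants $A,c,C>0$ such that, for infinitely many $n$, some random vector $Y\in\{0,1\}^n$ satisfies
\[
\max_iP(Y_i=1)\le\frac1{2n},\qquad P(Y_1=\dots=Y_n=1)\ge e^{-C\Lambda(n)},
\]
and $\rho(t)\le A\exp(-ct^b)$ for all $t\ge1$.
\end{lemma}

\begin{proof}
\textit{The case $b<1$.} Put $C_b:=\sum_{l\ge1}le^{-l^b}$ and $\eta:=e^{-n^b}/(2n^2C_b)$. Let a random set $I$ be equal to each finite integer interval $I_0$ that meets $\{1,\dots,n\}$ with probability $\eta\exp(-|I_0|^b)$, and let it be empty otherwise. At most $nl$ of these intervals have length $l$, so $\pi:=P(I\ne\emptyset)\le e^{-n^b}/(2n)$. The vector $Y_i:=\one\{i\in I\}$ has the first two properties.

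Let $1\le k<k+t\le n$, and let $f=f(Y_1,\dots,Y_k)$ and $g=g(Y_{k+t},\dots,Y_n)$. After subtracting constants, both vanish at the zero vector. Then $(Ef)^2\le\pi Ef^2$, so $\Var f\ge Ef^2/2$, and likewise for $g$. For $i,j\ge1$, let $f_i$ be the value of $f$ when $I$ contains $k$ and begins at $k-i+1$. Let $g_j$ be the value of $g$ when $I$ contains $k+t$ and ends at $k+t+j-1$. Then
\[
E[fg]=\eta\sum_{i,j}f_ig_je^{-(i+j+t-1)^b},\quad Ef^2\ge\eta\sum_if_i^2e^{-i^b},\quad Eg^2\ge\eta\sum_jg_j^2e^{-j^b}.
\]
By the Cauchy--Schwarz inequality and $i^b+j^b\le2^{1-b}(i+j)^b$,
\[
(E[fg])^2\le Ef^2\,Eg^2\sum_{i,j}\exp\big(-(2-2^{1-b})(i+j+t-1)^b\big).
\]
The last sum is $O(\exp(-c't^b))$ for some $c'>0$. As $\pi\le e^{-t^b}$, the bound on $\rho(t)$ follows.

\textit{The case $b=1$. Step 1: The construction.} For a large integer $J$ let $m:=4J$ and $n:=m2^J$. Consider the stationary Markov chain on $\{0,1\}$ that keeps its value with probability $1/2$, and is otherwise redrawn from the Bernoulli law with parameter $1/(2n)$. It has $\rho(t)=2^{-t}$. Let $\mu_0$ be the law of $m$ consecutive values, and let $\delta_1$ denote the unit mass at a word of ones. For large $J$,
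\[
\mu_0\ge(2n)^{-1}2^{-m}\delta_1\ge e^{-m}\delta_1 .
\]
Fix a large absolute constant $j_0\ge32$. Put $\theta_j:=1$ for $j\le j_0$, $\theta_j:=j_0/j$ for $j>j_0$, and
\[
p_j:=\exp(-\theta_jm2^j).
\]
Measures $\mu_j$ on words of length $m2^j$ are defined recursively. Let $\mu_j':=\mu_{j-1}\otimes\mu_{j-1}$, and let $\mu_j:=\mu_j'$ for $1\le j\le j_0$. For $j>j_0$, let $K=2^s$ be the power of two in $(j/16,j/8]$. Cut the word into $K$ pieces of equal length, and put
\[
\mu_j:=\mu_j'+\nu_j,\qquad\nu_j:=2^Kp_j\,(\delta_1-\mu_{j-s})^{\otimes K}.
\]
The signed measure $\nu_j$ vanishes as soon as one piece is integrated out. In particular it changes neither the total mass nor the one-dimensional marginals.

For a set $D$ of pieces, let $\lambda_D$ be the product measure with factor $\mu_{j-s}$ on the pieces in $D$ and factor $\delta_1$ on the others. Then $\nu_j=2^Kp_j\sum_D(-1)^{|D|}\lambda_D$. Since $s\le j/2$,
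\begin{equation}\label{eq:theta}
\theta_{j-l}\le\theta_j(1+2l/j),\qquad0\le l\le s .
\end{equation}

\textit{Step 2: Positivity.} It is shown by induction that, for $j\ge1$,
\begin{equation}\label{eq:ind}
\mu_j\ge(1-2^{-j})\mu_j',\qquad\mu_j\ge p_j\delta_1 .
\end{equation}
In particular, all $\mu_j$ are probability measures. For $j\le j_0$ this is clear.

Let $j>j_0$ and $|D|=k\ge1$. Start from the two halves of the word, and keep halving every dyadic subword that properly contains a piece in $D$. There are fewer than $K$ splittings. By the first inequality in \eqref{eq:ind}, each costs at most a factor two in a lower bound for $\mu_j'$. One ends with the pieces in $D$, and with subwords of relative lengths $2^{-l}$, $1\le l\le s$, that contain no piece in $D$. These relative lengths add up to $1-k/K$. There are at most $k$ such subwords for each $l$, because the sibling of each contains a piece in $D$. On them use $\mu_{j-l}\ge p_{j-l}\delta_1$. By \eqref{eq:theta}, $\sum_ll2^{-l}=2$ and $1/K\ge8/j$,
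\[
\mu_j'\ge2^{-K}p_j^{\,1-k/K+4k/j}\lambda_D\ge2^{-K}p_j^{\,1-4/j}\lambda_D .
\]
Summing over $D\neq\emptyset$ gives $\nu_j\ge-8^Kp_j^{4/j}\mu_j'$. Since $p_j^{4/j}\le\exp(-2^j/j^2)$, this is at least $-2^{-j}\mu_j'$ when $j_0$ is large. The word of ones has $\mu_{j-s}$-measure at most $1/2$, so its $\nu_j$-measure is at least $p_j$. This proves \eqref{eq:ind}.

Let $Y$ have law $\mu_J$. Its coordinates have mean $1/(2n)$. They are all equal to one with probability at least $\exp(-j_0n/J)$, and $J$ is of order $\log n$.

\textit{Step 3: Mixing.} Let $\rho_j(t)$ be the coefficient of $\mu_j$. By \eqref{eq:CF}, the coefficient of $\mu_j'$ is at most $\rho_{j-1}(t)$. In particular $\rho_{j_0}(t)\le2^{-t}$.

Let $j>j_0$. If $t\ge2m2^j/K$, the $t-1$ omitted coordinates contain a whole piece. The remaining coordinates then have the same law under $\mu_j$ and $\mu_j'$, so $\rho_j(t)\le\rho_{j-1}(t)$.

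For arbitrary $t\ge1$, let $f$ and $g$ be functions of the coordinates before and after the gap, and let $\|\cdot\|$ be the norm of $L_2(\mu_j')$. Then $f$ and $g$ depend on $K_1$ and $K_2$ pieces respectively, with $K_1+K_2\le K+1$. By \eqref{eq:ind}, $\delta_1\le\mu_{j-s}/p_{j-s}$ and $\mu_{j-s}^{\otimes K}\le2^K\mu_j'$. Hence $\lambda_D(f^2)\le2^Kp_{j-s}^{-K_1}\|f\|^2$ for every $D$, and similarly for $g$. The Cauchy--Schwarz inequality and \eqref{eq:theta} give, for large $j_0$,
\begin{equation}\label{eq:nu}
|\nu_j(fg)|\le8^Kp_j^{\,1-(1+2s/j)(1+1/K)/2}\|f\|\,\|g\|\le p_j^{1/4}\|f\|\,\|g\| .
\end{equation}
Suppose that $f$ and $g$ have mean zero and variance one under $\mu_j$. Then $\mu_j'(f)=-\nu_j(f)$, likewise for $g$, and
\[
\mu_j(fg)=\Cov_{\mu_j'}(f,g)+\nu_j(f)\nu_j(g)+\nu_j(fg).
\]
Apply \eqref{eq:nu}, also with one factor equal to $1$, and use $\|f\|\,\|g\|\le(1-2^{-j})^{-1}$. This gives
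\[
\rho_j(t)\le(1-2^{-j})^{-1}\big(\rho_{j-1}(t)+2p_j^{1/4}\big).
\]
This inequality is needed only when $t<2m2^j/K$. In that case $t<\theta_jm2^j$, that is, $p_j<e^{-t}$. Since $p_{j+1}\le p_j/e$,
\[
\rho_J(t)\le C\Big(2^{-t}+\sum_{j>j_0:\ p_j<e^{-t}}p_j^{1/4}\Big)\le C'e^{-t/4},
\]
with absolute constants $C$ and $C'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
For $n$ as in Lemma \ref{lem:run}, let $Y^{(s)}$, $s\in\Z$, be independent copies of $Y$, and put
\[
W_t:=\max_{1\le i\le n}Y_i^{(t-i)},\qquad t\in\Z .
\]
This sequence is strictly stationary, and it has $\rho(t)\le A\exp(-ct^b)$ by \eqref{eq:CF}. Also $EW_t\le1/2$. Since $W_t\ge Y_t^{(0)}$ for $1\le t\le n$, the event $W_1=\dots=W_n=1$ has probability at least $e^{-C\Lambda(n)}$.

Take a rapidly increasing sequence $n_1<n_2<\dots$ of such $n$, and let $N_i:=\lceil e^{2C\Lambda(n_i)}\rceil$. Let $W^{i,j}$, $i\in\N$, $j\le N_i$, be independent sequences, where $W^{i,j}$ is constructed with $n=n_i$. Then $X_t:=(W_t^{i,j})_{i,j}$ is strictly stationary, and it satisfies \textbf{(A1)} by \eqref{eq:CF}. Put
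\[
\cF_i:=\{x\mapsto n_i^{-1/2}x_{i,j}:j\le N_i\},\qquad\cF:=\bigcup_i\cF_i .
\]

For $\ep\ge n_1^{-1/2}$, one bracket covers $\cF$. For $n_{i+1}^{-1/2}\le\ep<n_i^{-1/2}$, it is covered by $[0,\ep]$ and the singletons of $\cF_1,\dots,\cF_i$. In this range,
\[
\cH(\ep,\|\cdot\|_\infty)\le C'\Lambda(n_i)\le C'\Lambda(\ep^{-2}).
\]
For any weight $w\ge0$ it follows that
\[
\int_0^1w(\ep)\sqrt{\cH(\ep,\|\cdot\|_\infty)}\,d\ep\le\sum_i\sqrt{C'\Lambda(n_i)}\int_0^{n_i^{-1/2}}w(\ep)\,d\ep .
\]
For $w=1$, and for $w$ as in (ii), the $i$th term tends to zero as $n_i\to\infty$. So the sum is finite if the $n_i$ grow fast enough.

With probability tending to one, some $W^{i,j}$ equals one throughout $\{1,\dots,n_i\}$. The corresponding $f\in\cF_i$ has $G_{n_i}(1,f)\ge1/2$. Thus
\begin{equation}\label{eq:fail}
P\Big(\max_{f\in\cF_i}G_{n_i}(1,f)>\frac13\Big)\to1,\qquad\max_{f\in\cF_i}\|f\|_{2,b}\to0 .
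\end{equation}
Suppose that $G_n(1,\cdot)$ were asymptotically tight. By Theorem 1.5.6 of \cite{vdVW}, there would be a finite partition of $\cF$ such that, for large $n$ and with probability at least $1/2$, the process oscillates by at most $1/6$ on every cell. Each infinite cell contains functions of arbitrarily small norm. By \eqref{eq:rio} and Chebyshev's inequality, one can fix a function in each infinite cell so that, for every $n$, the probability that $G_n(1,\cdot)$ exceeds $1/6$ at one of them is at most $1/4$. For large $i$, the class $\cF_i$ meets only infinite cells. This contradicts \eqref{eq:fail}, and (i) and (ii) are proved.

For (iii), adjoin to $(X_t)$ an independent i.i.d.~sequence $(V_t)$, uniform on $[0,1]$. Replace each $f$ by the indicator of $\{(x,v):v<f(x)\}$. If $f\in\cF_i$ is selected as a function of $(X_t)$, this changes $G_{n_i}(1,f)$ by a variable that, given $(X_t)$, has mean zero and variance at most $n_i^{-1/2}$. The indicators with index $i$ or larger lie in the bracket $[0,\one\{v<n_i^{-1/2}\}]$, whose $\|\cdot\|_{2,b}$-size is $O(n_i^{-1/4}(\log n_i)^{1/(2b)})$. So \eqref{eq:fail} persists, and the integral in \textbf{(A2)} is at most a constant times
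\[
\sum_in_i^{b/2-1/4}(\log n_i)^{1/(2b)}.
\]
For $b<1/2$ and rapidly increasing $n_i$, this sum is finite.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dmr}]
The negative assertions follow from Theorem \ref{thm:sharp}. For the positive ones it suffices to verify \textbf{(A3)}. By monotonicity, \textbf{(A2)} implies $\cH(\ep,\|\cdot\|_{2,b})=o(\ep^{-2})$. Since $\|\cdot\|_1\le\|\cdot\|_{2,b}$, this settles (i).

For a class of indicators, a bracket $[l,u]$ that meets the class can be replaced by the smaller bracket $[\one\{l>0\},\one\{u\ge1\}]$. Its width $\Delta$ is an indicator, so $\|\Delta\|_1\le\|\Delta\|_{2,b}^2$. Hence $\cH(\ep,\|\cdot\|_1)=o(1/\ep)$, which implies \textbf{(A3)} for $b\ge1/2$.

In (iii), for small $\ep$,
\[
\frac12\log(1/\ep)\,\ep\sqrt{\varphi(\ep)}\le\int_\ep^{\sqrt\ep}\sqrt{\varphi(x)}\,dx\to0 .
\]
So $\varphi(\ep)=o(\ep^{-2}/\log^2(1/\ep))$, and \textbf{(A3)} holds.
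\end{proof}


\end{document}
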